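# The minimax price of learning inverse-variance weights for treatment effects over time

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse-variance weights are used to stabilize doubly robust (DR) learners of heterogeneous treatment effects. For a single treatment, the propensity score determines these weights. For a treatment sequence, they also depend on how covariates evolve, so they must be learned. We determine what this costs. We consider bounded outcomes, a Hölder-smooth effect, and two sequences of $\tau+1$ treatments with known propensities of at least $1/K$. A model of at most $2^D$ candidates contains the true weight, whose mean given the effect modifiers is bounded below. In the worst case over such models, the pointwise minimax risk is that of nonparametric regression with the variance at local sample size $N$ inflated by
$$1+\max_{0\le g<\tau}\ \min\{1,K^{2g}D/N\}\,\min\{D,K^{\tau-g}\}.$$
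Our bounds match up to constants free of $\tau$, $K$, $D$ and the sample size $n$. For a constant effect and $D\le n\le K$, the minimax squared error is of order $1/n$ for one treatment, $1/n+(D/n)^2$ for two, and $D/n$ for three or more. An oracle that knows the weights attains $1/n$ at every horizon. The upper bound comes from a new meta-learner that evaluates candidate weights by looking one step ahead.

## 1 Introduction

DR-learners for the effect of a treatment sequence divide by products of propensity scores, so a few trajectories can dominate the loss. Frauen et al. (2025) address this with the IVW-DR-learner, which weights each patient by the inverse conditional variance of the pseudo-outcome given the baseline history. If the effect has a simple structure, histories with good overlap then stand in for those with poor overlap. Their rate theorem covers five other learners, but not this one.

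How much of the gain from weighting can any learner realize? Three features make this question specific to the time-varying setting. (i) **Unknown weights:** even with known propensities, a patient's weight depends on the chance of later reaching a state with low overlap. (ii) **Rare states:** states that seldom occur can dominate the variance. (iii) **Screened states:** such a state may be reachable only through earlier treatments that are themselves unlikely. Low overlap can thus hide low overlap.

Our **contributions** are as follows. They concern bounded outcomes and smooth effects, with enough well-supported histories for oracle weighting to attain the usual regression rate.

1. We prove a lower bound for all learners, with known propensities and a worst-case, correctly specified weight model. It is sharp jointly in sample size, horizon, overlap and model size.
2. We propose the *look-ahead DR-learner*, which attains this bound with arbitrary bounded response estimates. With sufficiently accurate estimated propensities, it pays only an additional doubly robust remainder.
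3. For a constant effect and finitely many baseline strata, we obtain the same risk up to logarithms without any weight model.

## 2 Related work

**Weighting in the static setting:** The R-learner (Nie & Wager, 2021) and the weighted DR-learner (Fisher, 2024) use weights that are functions of the propensity score. Kennedy (2023) and Kennedy et al. (2024) study pointwise rates, where the obstacle is nuisance estimation. The cost we identify is absent in the static setting with known propensities.

**Weighting in the time-varying setting:** Frauen et al. (2025) estimate their weights by a further regression. Hess et al. (2025) point out that errors in these weights affect the weighted risk, and construct a Neyman-orthogonal risk with overlap weights. We know of no minimax analysis of the cost of learning such weights. Our lower bound applies to every estimator, including both of these.

**Finite-sample limits:** Following Robins & Ritov (1997), Mou et al. (2022) show for a single treatment that the efficient variance is out of reach until the sample size exceeds the complexity of the *outcome* model. Our obstacle is the complexity of the *weight* model, and its cost depends on the horizon. Zeng et al. (2024) study one treatment with $D$ strata, strict overlap and unknown propensities. They prove a lower bound of order $1/n+(D/(n\log n))^2$ for $D\lesssim n\log n$, and an upper bound $1/n+D/n^2$ for homogeneous effects. Our lower bounds hold despite homogeneity and known propensities.

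**Techniques we build on:** Switching to a regression estimate when importance weights are large appears in Wang et al. (2017), and cutting a DR return short in Thomas & Brunskill (2016). Bottou et al. (2013) control clipping bias through the clipped probability mass. Our lower bounds use the second-moment method (Ingster & Suslina, 2003), the orthogonality of parities (as in Blum et al., 1994), and Chebyshev moment matching (Wu & Yang, 2019).

## 3 Problem setup

**Data-generating process:** We observe $n\ge2$ i.i.d. trajectories with histories $H_0,\dots,H_\tau$, discrete treatments $A_0,\dots,A_\tau$ and outcome $Y\in[-1,1]$. Each $H_{k+1}$ contains $(H_k,A_k)$, and $H_{\tau+1}=(H_\tau,A_\tau,Y)$. The baseline history $H_0$ is arbitrary and includes effect modifiers $X\in[-\frac12,\frac12]^d$. We allow $d=0$.

Fix two treatment sequences $a,b$ with $a_0\ne b_0$. For $c\in\{a,b\}$, let $\pi_k^c=\mathbb P(A_k=c_k\mid H_k)$. By convention, this propensity and its estimate equal $1$ once an earlier treatment has deviated from $c$. Put
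$$R_k^c=\prod_{i=0}^k\frac1{\pi_i^c},\qquad Q_k^c=\mathbb 1\{A_{0:k}=c_{0:k}\}\,R_k^c,\qquad Q^c_{-1}=R^c_{-1}=1 .$$
Let $\mathbb E^c$ denote expectation under the G-formula law, which sets the treatments to $c$ and keeps all other conditional laws. For $k\le\tau+1$ and bounded $\xi$,
$$\mathbb E[Q^c_{k-1}\,\xi(H_k)\mid H_0]=\mathbb E^c[\xi(H_k)\mid H_0].\tag{1}$$

**Causal estimand:** The response functions are $\mu^c_{\tau+1}=Y$ and $\mu_k^c=\mathbb E[\mu^c_{k+1}\mid H_k,A_k=c_k]$. Under the next assumption, the conditional average treatment effect (CATE) is $\mu_0^a-\mu_0^b$.

**Assumption 1 (Identifiability and overlap).** Consistency and sequential ignorability hold. For some $K\ge2$, we have $\pi_k^c\ge1/K$ for all $k$ and $c\in\{a,b\}$.

**Assumption 2 (Simple CATE).** The CATE equals $f(X)$, where $f$ has $\gamma$-Hölder norm at most $1$. The density of $X$ lies in $[\frac12,2]$. For $d=0$, the CATE is a constant in $[-1,1]$.

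The target is $\theta=f(0)$. The response functions are otherwise unrestricted.

**Inverse-variance weights:** Define
$$W(H_0)=\sum_c\mathbb E[(Q^c_\tau)^2\mid H_0]=\sum_c\mathbb E^c[R_\tau^c\mid H_0].$$
Frauen et al. (2025) weight by the inverse of $\mathbb E[V\mid H_0]$, where $V=\sum_c\sum_{k=0}^\tau(Q_k^c)^2$. Since $R^c_k$ is nondecreasing in $k$, we have $W\le\mathbb E[V\mid H_0]\le(\tau+1)W$. We use $W$ because, for bounded outcomes, it bounds the pseudo-outcome variance up to a horizon-free constant (Appendix A.1).

**Assumption 3 (Weight model).** We are given a set $\mathcal W$ of at most $2^D$ functions of $H_0$ with values in $[0,1]$, for an integer $D\ge1$. Some unknown $w^*\in\mathcal W$ satisfies $w^*\le1/W$ and $\mathbb E[w^*\mid X]\ge\kappa$.

Throughout, $\kappa\in(0,1/20]$ is fixed. Constants in $\lesssim$ and $\asymp$ depend only on $\gamma,d,\kappa$.

## 4 A meta-learner with learned weights

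Let $\hat\pi^c_k$ and $\hat\mu_k^c$ be estimates from any model, fitted on independent data and treated as fixed. Set $\hat\mu^c_{\tau+1}=Y$, and define $\hat R,\hat Q$ from $\hat\pi$.

Fix a bandwidth $h\in(0,1]$. Let $J=\mathbb 1\{\|X\|_\infty\le h/2\}$ and $N=nh^d$. Let $\phi$ be the vector of monomials in $X/h$ of degree less than $\gamma$, with first entry $1$. For $d=0$, $J=\phi=1$. The localized candidates are
$$\mathcal U=\{J\min(w,\hat\pi_0^a,\hat\pi_0^b):w\in\mathcal W\}.$$

### 4.1 Stopped pseudo-outcomes

Fix a checkpoint $m\in\{0,\dots,\tau\}$ and a threshold $L\ge1$. For a weight $u$, let $T^c$ be the first $k\le m$ with $u\hat R_k^c>L$, and let $T^c=\tau+1$ if there is none. Define
$$Z^c(u)=\hat\mu_0^c+\sum_{0\le k<T^c}\hat Q^c_k\,(\hat\mu^c_{k+1}-\hat\mu^c_k),\qquad Z(u)=Z^a(u)-Z^b(u).$$
Without stopping, this is the DR pseudo-outcome of Frauen et al. (2025).

### 4.2 Look-ahead scores

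The propensity at step $k$ can be evaluated for every patient who reaches that step, whether or not the treatment is then taken. For $m\ge1$ and $\sigma^c=\min(T^c,m)$, we therefore score a candidate by
$$S(u)=\sum_c u\,\hat Q^c_{\sigma^c-1}\,\min\{u\hat R^c_{\sigma^c},L\}.$$

• **Look-ahead DR-learner.** Take two disjoint folds of size $\lfloor n/2\rfloor$, with empirical means $\mathbb P_1,\mathbb P_2$. Let $\lambda$ be $\kappa/3$ times the smallest eigenvalue of the Gram matrix of the monomials of degree less than $\gamma$ on $[-\frac12,\frac12]^d$.

1. Among all $u\in\mathcal U$ with $\mathbb P_1[u\phi\phi^\top]\succeq\frac34\lambda h^dI$, let $\hat u$ minimize $\mathbb P_1S(u)$.
2. Let $\hat\beta$ minimize $\mathbb P_2[\hat u\,(Z(\hat u)-\beta^\top\phi)^2]$. Return its first entry, clipped to $[-1,1]$, as $\hat\theta$.

If no candidate qualifies, or $\hat\beta$ is not unique, return $0$.

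**Tuning:** Let $C_0\ge1$ be the constant from Appendix A.2. If $\tau=0$ or $N<C_0D$, skip step 1 and use $\hat u=J\min(\hat\pi_0^a,\hat\pi_0^b)$, $m=\tau$ and $L=K^\tau$. Otherwise, choose $m\in\{1,\dots,\tau\}$ and $L\in\{K^m,L_m\}$ to minimize
$$\Psi(m,L)=K^{\tau-m}\Lambda+\mathbb 1\{L<K^m\}\frac{N\Lambda^2}{L^2},$$
where
$$\Lambda=1+L\min(L,K^{m-1})\frac DN,\qquad L_m=\max\Big\{\sqrt{N/D},\ \frac{N}{DK^{m-1}}\Big\}.$$

## 5 Theoretical analysis

Define $\alpha_g=\min\{1,K^{2g}D/N\}$ and
$$\Phi(N)=1+\max_{0\le g<\tau}\alpha_g\min\{D,K^{\tau-g}\},\qquad F(N)=\min\{1,\Phi(N)/N\},$$
with $\Phi=1$ for $\tau=0$. The function $F$ is positive, continuous and nonincreasing. Hence $h^{2\gamma}=F(nh^d)$ has a unique solution $h_n\in(0,1]$.

**Assumption 4 (Estimation).** We have $|\hat\mu_k^c|\le1$ and $\hat\pi^c_k\in[1/K,1]$. The errors $\varepsilon_k^c=\pi_k^c/\hat\pi_k^c-1$ satisfy $\sum_k\|\varepsilon_k^c\|_\infty\le\frac12$ for each $c$.

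With known propensities, this holds for $\hat\pi=\pi$ and $\hat\mu_0=\dots=\hat\mu_\tau=0$.

**Theorem 1 (Upper bound).** *Under Assumptions 1–4, for every $h\in(0,1]$, the look-ahead DR-learner satisfies*
$$\mathbb E(\hat\theta-\theta)^2\lesssim h^{2\gamma}+F(nh^d)+r_{\rm DR}^2,\qquad r_{\rm DR}=\sum_c\sum_{k=0}^\tau\mathbb E^c\big[|\varepsilon^c_k(\hat\mu_k^c-\mu_k^c)|\ \big|\ J=1\big].$$
*With $\hat\pi=\pi$, the oracle that uses the weight $J/W$ and no stopping has risk $\lesssim h^{2\gamma}+1/(nh^d)$.*

*Proof.* See Appendix A.2. ∎

The oracle thus attains $n^{-2\gamma/(2\gamma+d)}$ for every horizon and every level of overlap.

A *design* consists of the history spaces, the propensity functions and $\mathcal W$, all known to the estimator. Let
$$\mathfrak R=\sup_{\text{designs}}\ \inf_{\hat\theta}\ \sup_{\mathbb P}\ \mathbb E(\hat\theta-\theta)^2,$$
where $\mathbb P$ ranges over the laws with these propensities that satisfy Assumptions 1–3.

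**Theorem 2 (Minimax risk).** *For all $n\ge2$, $\tau\ge0$, $K\ge2$ and $D\ge1$,*
$$\mathfrak R\asymp h_n^{2\gamma}.$$
*In particular, $\mathfrak R\asymp F(n)$ for $d=0$. The lower bound holds even if $\mathcal W$ is required to contain $1/W$ exactly.*

*Proof.* The upper bound is Theorem 1 with $h=h_n$. For the lower bound, see Appendices A.3 and A.4. ∎

Theorem 2 takes the worst weight model. Up to logarithms, ordinary stratification is already that hard.

**Theorem 3 (Baseline strata).** *Let $d=0$ and let $H_0$ take $D$ values. In the definition of $\mathfrak R$, replace Assumption 3 by $\mathbb E[1/W]\ge\kappa$. Then*
$$F(n)/\log^4(2D)\ \lesssim\ \mathfrak R\ \lesssim\ F(n).$$

*Proof.* See Appendix A.5. ∎

**Interpretation of Theorem 2.**

(i) *One, two and three treatments behave differently.* Let $D\le n\le K$ and $N\le n$. Then $\Phi(N)$ equals $1$, $1+D\min(1,D/N)$ and $1+D$ for $\tau=0$, $\tau=1$ and $\tau\ge2$, respectively. This gives Table 1.

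| | Constant effect | $\gamma$-smooth effect |
|---|---|---|
| Oracle weights, any $\tau$ | $1/n$ | $n^{-2\gamma/(2\gamma+d)}$ |
| Minimax, $\tau=0$ | $1/n$ | $n^{-2\gamma/(2\gamma+d)}$ |
| Minimax, $\tau=1$ | $1/n+(D/n)^2$ | $n^{-2\gamma/(2\gamma+d)}+(D/n)^{2\gamma/(\gamma+d)}$ |
| Minimax, $\tau\ge2$ | $D/n$ | $(D/n)^{2\gamma/(2\gamma+d)}$ |

*Table 1: Order of the squared error under Assumptions 1–3, with known propensities and $D\le n\le K$.*

From three treatments on, the complexity of the weight model divides the sample size. No orthogonalization can remove this cost.

(ii) *Oracle weighting has a long burn-in.* For $\tau\ge1$, put $N^*=K^{2\tau-2}D\min(D,K)$. Every term in the maximum defining $\Phi$ is at most $N^*/N$, and the term $g=\tau-1$ equals $\min\{D,K,N^*/N\}$. Hence
$$\min\{D,K,N^*/N\}\le\Phi(N)\le1+N^*/N.$$
For $D\ge K\to\infty$, the inflation is therefore bounded exactly when $N$ is at least of order $DK^{2\tau-1}$.

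(iii) *The inflation falls in a staircase.* If $D\ge K^\tau$ and $K^{2m-2}\le N/D\le K^{2m}$ with $1\le m\le\tau$, then
$$\Phi(N)\asymp K^{\tau-m}+K^{\tau+m-1}D/N.$$
The factor $K^\tau$ is removed one time step at a time, with a plateau after each step.

## 6 Examples

**Moderate propensities, long horizon.** Take $d=0$, $K=2$, $n=4^\tau$ and $D=\sqrt n$. Every propensity along the two sequences is at least $1/2$. By (iii), the minimax risk is of order $n^{-3/4}$, whereas the oracle attains $n^{-1}$.

**Plug-in weights can fail with two strata.** Let $\tau=1$ and $d=0$, with two equally likely strata and $A_0$ uniform on $\{a_0,b_0\}$. Patients always complete the sequence they start, except that $a$ is completed with probability $1/K=n^{-2}$ in stratum 2. Let $Y=1/2$ if $a$ is completed and $Y=0$ otherwise, so that $\theta=1/2$.

Give the IVW-DR-learner the true propensities and response functions, except for the default $\hat\mu^a_0=\hat\mu^a_1=0$ in stratum 2. Let it estimate $\mathbb E[V\mid H_0]$ by stratum means and fit a constant. With probability at least $1-1/n$, nobody in stratum 2 completes $a$. Then $V=8$ in stratum 1 and $V\in\{4,8\}$ in stratum 2, so the stratum with poor overlap receives at least as large a weight. The pseudo-outcomes are $1/2$ and $0$ in the two strata, and the estimate is at most $1/4+o_{\mathbb P}(1)$.

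With the same nuisance estimates, and $\mathcal W$ consisting of the two stratum indicators divided by $4$, Theorem 1 gives risk $O(1/n)$.

**Discussion.** Over time, inverse-variance weights are a nuisance function with an unavoidable cost, whose order is given by $\Phi$.

**Limitations.** Our learner searches $\mathcal W$ exhaustively, and its tuning uses $K,D,\gamma,\kappa$. Overlap is imposed only along the two target sequences, and our hard instances use propensity $1$ at some steps. We do not claim that the term $r_{\rm DR}^2$ is optimal.

**Future directions.** The exact logarithmic factor in Theorem 3 remains open.

## References

- Blum, Furst, Jackson, Kearns, Mansour & Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Bottou et al. (2013). Counterfactual reasoning and learning systems. *JMLR*.
- Fisher (2024). The connection between R-learning and inverse-variance weighting for estimation of heterogeneous treatment effects. *ICML*.
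- Frauen, Hess & Feuerriegel (2025). Model-agnostic meta-learners for estimating heterogeneous treatment effects over time. *ICLR*. arXiv:2407.05287.
- Hess, Frauen, van der Schaar & Feuerriegel (2025). Overlap-weighted orthogonal meta-learner for treatment effect estimation over time. arXiv:2510.19643.
- Ingster & Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Kennedy (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*.
- Kennedy, Balakrishnan, Robins & Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*.
- Mou, Wainwright & Bartlett (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.
- Nie & Wager (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*.
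- Robins & Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- Thomas & Brunskill (2016). Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wang, Agarwal & Dudík (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.
- Wu & Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Zeng, Balakrishnan, Han & Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A: Proofs

### A.1 Properties of pseudo-outcomes and scores

One quantity controls both bias and variance:
$$s(u)=\sum_c\mathbb E^c\big[u\min\{u\hat R_m^c,L\}\big].$$

**Lemma 1.** *Let Assumptions 1, 2 and 4 hold, and let $0\le u(H_0)\le J\min(\hat\pi_0^a,\hat\pi_0^b)$. Then:*

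- *(a) $\mathbb E\big[u\,|\mathbb E[Z(u)\mid H_0]-f(X)|\big]\le4\cdot\mathbb 1\{L<K^m\}\,s(u)/L+4h^dr_{\rm DR}$.*
- *(b) $\mathbb E[u^2Z(u)^2]\le100K^{\tau-m}s(u)$.*
- *(c) If $m\ge1$, then $\frac12s(u)\le\mathbb ES(u)\le2s(u)$ and $0\le S(u)\le\Gamma:=2L\min(L,K^{m-1})$.*
- *(d) If $u\le1/W$, then $s(u)\le4h^d$.*

*Proof.* Fix $c$ and drop it from the superscripts of random variables. By Assumption 4,
$$G_k:=\hat R_k/R_k=\prod_{i\le k}(1+\varepsilon_i)\in[\tfrac12,2].$$
Also $u\hat R_k\le K^k$. Hence $T\ge1$, and $T=\tau+1$ whenever $L\ge K^m$. The event $\{k<T\}$ is determined by $H_k$. Summation by parts gives
$$Z^c=\hat Q_{T-1}\hat\mu_T-\sum_{k<T}(\hat Q_k-\hat Q_{k-1})\hat\mu_k.\tag{2}$$

(a) If $\hat\mu$ is replaced by $\mu$, each term $\mathbb 1\{k<T\}\hat Q_k(\mu_{k+1}-\mu_k)$ has mean zero given $H_k$. So that version of $Z^c$ has conditional mean $\mu_0$. The difference between the two versions is (2) with $\delta_k=\hat\mu_k-\mu_k$ in place of $\hat\mu_k$. Here $|\delta_k|\le2$ and $\delta_{\tau+1}=0$. Since $\mathbb E[\hat Q_k-\hat Q_{k-1}\mid H_k]=\varepsilon_k\hat Q_{k-1}$, Eq. (1) yields
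$$|\mathbb E[Z^c\mid H_0]-\mu_0|\le4\,\mathbb P^c(T\le m\mid H_0)+2\sum_k\mathbb E^c[|\varepsilon_k\delta_k|\mid H_0].$$
On $\{T\le m\}$, we have $\min(u\hat R_m,L)=L$. Multiply by $u$, integrate and sum over $c$, using $u\le J$ and $\mathbb EJ\le2h^d$.

(b) We use $L^2$ norms conditional on $H_0$. Let $\nu=\|Q_{T-1}\|$. Applying (1) on each event $\{T=k\}$ gives $\nu^2=\mathbb E^c[R_{T-1}\mid H_0]$. Substitute
$$\hat Q_k-\hat Q_{k-1}=G_k(Q_k-Q_{k-1})+\varepsilon_kG_{k-1}Q_{k-1}$$
into (2). This leaves three terms.

- The term $\hat Q_{T-1}\hat\mu_T$ has norm at most $2\nu$.
- The sum $\sum_{k<T}G_k\hat\mu_k(Q_k-Q_{k-1})$ is a martingale transform with coefficients bounded by $2$. Its squared norm is at most $4(\nu^2-1)$.
- We have $\|Q_{k-1}\mathbb 1\{k<T\}\|^2=\mathbb E^c[R_{k-1}\mathbb 1\{k<T\}\mid H_0]\le\nu^2$. So the remaining sum has norm at most $2\nu\sum_k\|\varepsilon_k\|_\infty\le\nu$.

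Therefore $\|Z^c\|^2\le25\nu^2\le50\,\mathbb E^c[\hat R_{T-1}\mid H_0]$. Moreover,
$$u\hat R_{T-1}\le K^{\tau-m}\min(u\hat R_m,L).$$
Indeed, if $T\le m$, the left side is at most $L$ and the minimum equals $L$. Otherwise $u\hat R_m\le L$ and $\hat R_\tau\le K^{\tau-m}\hat R_m$. Now use $Z^2\le2(Z^a)^2+2(Z^b)^2$.

(c) Since $\hat R_k$ is nondecreasing, $\min(u\hat R_\sigma,L)=\min(u\hat R_m,L)$. By (1), the summand of $S(u)$ for $c$ has mean $\mathbb E^c[G_{\sigma-1}u\min(u\hat R_m,L)]$. For the range, $0\le\sigma-1<\min(T,m)$ implies $u\hat Q_{\sigma-1}\le\min(L,K^{m-1})$.

(d) We have $s(u)\le2\sum_c\mathbb E^c[u^2R^c_\tau]=2\mathbb E[u^2W]\le2\mathbb EJ\le4h^d$. ∎

### A.2 Proof of Theorem 1

Clipping bounds the risk by $4$. So it suffices to prove the first claim with $\Phi(N)/N$ in place of $F(N)$.

**Step 1: Gram matrices.** Let $\Sigma(u)=\mathbb E[u\phi\phi^\top]$, and let $u^*\in\mathcal U$ correspond to $w^*$. Since $w^*\le1/W\le\pi_0^c\le\frac32\hat\pi_0^c$, we have $\frac23Jw^*\le u^*\le1/W$. Thus $\Sigma(u^*)\succeq\lambda h^dI$.

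The entries of $u\phi\phi^\top$ are bounded in absolute value by $J$. Bernstein's inequality gives constants $C',c'>0$ such that, for a fixed $u$ and either fold,
$$\mathbb P\big(\|\mathbb P_i[u\phi\phi^\top]-\Sigma(u)\|>\lambda h^d/4\big)\le C'e^{-c'N}.\tag{3}$$
Set $C_0=\max(1,2/c')$.

**Step 2: A fixed weight.** Suppose $u$ is as in Lemma 1 and $\Sigma(u)\succeq\frac12\lambda h^dI$. By Taylor's theorem, some $\beta$ has first entry $\theta$, norm $\lesssim1$, and $|f(X)-\beta^\top\phi|\lesssim h^\gamma$ on $\{J=1\}$. Outside the event in (3), which has probability $\lesssim1/N$,
$$|\hat\theta-\theta|\lesssim h^{-d}\,\big\|\mathbb P_2[u\phi\,(Z(u)-\beta^\top\phi)]\big\|.$$
Lemma 1(a) bounds the mean of this average, and Lemma 1(b) bounds its variance. With $\bar s=s(u)/h^d$, we obtain
$$\mathbb E(\hat\theta-\theta)^2\lesssim h^{2\gamma}+r_{\rm DR}^2+\mathbb 1\{L<K^m\}\frac{\bar s^2}{L^2}+\frac{1+K^{\tau-m}\bar s}{N}.\tag{4}$$

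For the oracle, take $u=J/W$, $m=\tau$ and $L=K^\tau$. Then $u\ge u^*$, and $\bar s\le4$ by Lemma 1(d). This proves the oracle claim.

If $\tau=0$ or $N<C_0D$, the default weight is at least $u^*$ and has $\bar s\le4K^\tau$. With clipping, its risk is $\lesssim h^{2\gamma}+r_{\rm DR}^2+\min(N,K^\tau)/N$. This suffices for $\tau=0$. For $\tau\ge1$, the term $g=0$ gives $\Phi(N)\ge\min(N,K^\tau)/C_0^2$, which also suffices.

**Step 3: Selection.** Now let $\tau\ge1$ and $N\ge C_0D$. Let $\mathcal E$ be the event that no $u\in\mathcal U$ has the deviation in (3) on the first fold. Then
$$\mathbb P(\mathcal E^{\complement})\le2^DC'e^{-c'N}\le C'e^{-c'N/2}\lesssim1/N.$$
On $\mathcal E$, the candidate $u^*$ qualifies and $\Sigma(\hat u)\succeq\frac12\lambda h^dI$.

Write $n_1=\lfloor n/2\rfloor$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\exp\{-n_1\mathbb P_1S(u)/\Gamma\}\le\exp\{-n_1\mathbb ES(u)/(2\Gamma)\}.$$
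Let $\Delta=\max_{u\in\mathcal U}(\mathbb ES(u)-2\mathbb P_1S(u))_+$. Markov's inequality and a union bound give $\mathbb P(\Delta>2\Gamma x/n_1)\le2^De^{-x}$. Hence $\|\Delta\|_2\lesssim\Gamma D/n$.

On $\mathcal E$, Lemma 1(c) and the choice of $\hat u$ give
$$s(\hat u)\le4\mathbb P_1S(\hat u)+2\Delta\le4\mathbb P_1S(u^*)+2\Delta.$$
By Lemma 1(c,d), $\mathbb ES(u^*)\le8h^d$ and $\operatorname{Var}S(u^*)\le8\Gamma h^d$. It follows that
$$\|s(\hat u)\mathbb 1_{\mathcal E}\|_2\lesssim h^d+\Gamma D/n\lesssim h^d\Lambda.$$
Applying (4) conditionally on the first fold bounds the risk by a constant times $h^{2\gamma}+r_{\rm DR}^2+\Psi(m,L)/N$.

**Step 4: Tuning.** For $L=L_m$, we have $\Lambda\le2$ and $N/L_m^2=D\alpha_{m-1}$. Hence
$$\Psi(m,L_m)\le2K^{\tau-m}+4D\alpha_{m-1},\qquad\Psi(m,K^m)=K^{\tau-m}+K^{\tau+m-1}D/N.$$
Let $m$ be the smallest index in $\{1,\dots,\tau\}$ with $K^{2m}\ge N/D$, or $\tau$ if there is none. Then $\alpha_{m-1}=K^{2m-2}D/N$. The smaller of the two values above is therefore at most
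$$2K^{\tau-m}+4\alpha_{m-1}\min(D,K^{\tau-m+1})\le2K^{\tau-m}+4\Phi(N).$$
Also $\Psi(\tau,L_\tau)\le6D$. So the minimum of $\Psi$ is at most $4\Phi(N)+6\min(D,K^{\tau-m})$. The last minimum is at most $\Phi(N)$, because either $m=\tau$ or $\alpha_m=1$. ∎

### A.3 The hard instances

We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose two priors are supported on laws with targets $\theta_0$ and $\theta_1$, and their $n$-sample mixtures are within total variation $1/2$. Then the minimax risk is at least $(\theta_1-\theta_0)^2/16$. We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $\chi^2(P^n\|P'^n)\le e^{n\chi^2(P\|P')}-1$.

Take $h=h_n$, so that $h^{2\gamma}=F(N)$. Let $X$ be uniform, and let $A_0$ be an independent uniform choice from $\{a_0,b_0\}$. Fix a smooth $\psi$ with values in $[0,1]$, support in $[-\frac12,\frac12]^d$ and $\psi(0)=1$. Choose $c_1\le1/2$ so that $c_1h^\gamma\psi(\cdot/h)$ has Hölder norm at most $1$ for all $h\le1$.

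**The regression term.** Let everyone complete the sequence they start, so that $W=4$, and let $\mathcal W=\{1/4\}$. Let $Y=\pm1$ have mean $0$ under $b$ and mean $f(X)$ under $a$. Compare $f=0$ with $f=c_1\min(h^\gamma,N^{-1/2})\psi(\cdot/h)$. The one-sample $\chi^2$ divergence is at most $1/(4n)$. Hence
$$\mathfrak R\gtrsim F_0:=\min(1,1/N).\tag{5}$$
This settles $\tau=0$.

**Parameters.** For $\tau\ge1$, let $g$ attain the maximum in $\Phi(N)$. Put
$$M=K^{\tau-g},\quad D'=\min(D,N),\quad \ell=\min\{K^g,\sqrt{N/D'}\},\quad p=\frac{\alpha_g}{8\ell},\quad t_0=\tfrac18\min\{1,\sqrt{M/D'}\}.$$
Let $F_1=\min\{1,\alpha_g\min(D,M)/N\}$, so that $F_1\le F(N)\le F_0+F_1$. Checking the cases $D\le N$ and $D>N$ gives $\alpha_g=\ell^2D'/N$ and $F_1=\alpha_g\min(D',M)/N$. Consequently,
$$p\ell\le\frac18,\qquad\frac{Np}{\ell}=\frac{D'}8,\qquad\frac{t_0^2D'}{M}\le\frac1{64},\qquad p^2t_0^2=\frac{F_1}{4096}.\tag{6}$$

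**Trajectories.** The law is indexed by functions $q,r,v$ of $H_0$, with $q\in[0,\frac12]$, $|r|\le\frac18$ and $|v|\le\frac12$.

1. Patients who start $b$ complete it. Patients who start $a$ reveal a covariate $B_1\sim\mathrm{Bernoulli}(pJ)$ at time 1. If $B_1=0$, they complete $a$.
2. If $B_1=1$, each of the steps $1,\dots,g$ follows $a$ with probability $\ell^{-1/g}\ge1/K$. For $g=0$ there are no such steps, and $\ell=1$. Call a patient *informative* if $B_1=1$ and all these steps follow $a$.
3. Informative patients reveal $B_2\sim\mathrm{Bernoulli}(q)$ at time $g+1$. If $B_2=0$, they complete $a$, and $Y=\pm1$ has mean $r/(1-q)$.
4. If $B_2=1$, each of the remaining $\tau-g$ steps follows $a$ with probability $1/K$. On completion, $Y=\pm1$ has mean $v$.

In all other cases, $Y$ is a fair sign. Deviating treatments, treatments after a deviation, and unrevealed covariates take fixed values. The propensity functions do not depend on $(q,r,v)$, and Assumption 1 holds.

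A patient is informative with probability $h^dp/(2\ell)$. For an informative patient with given $H_0$,
$$\mathbb P(B_2=0,\,Y=y)=\tfrac12(1-q+yr),\qquad y=\pm1.\tag{7}$$
The G-formula gives
$$\mu_0^a-\mu_0^b=pJ(r+qv),\qquad W=2+2\{1-pJ+pJ\ell(1-q+qM)\}.\tag{8}$$
In particular, $W\le5$ wherever $q=0$.

### A.4 Proof of the lower bound in Theorem 2

Let $H_0=(X,U,U_0)$, where $U\in\{0,1\}^D$ and $U_0\in\{0,1\}$ consist of independent fair bits. For $z\in\{0,1\}^D$, put $e_z=(-1)^{U_0+\langle z,U\rangle}$. These signs have mean zero and are orthonormal.

Let $f=c_1\min(h^\gamma,pt_0)\psi(\cdot/h)$ and $t=f(X)/p\in[0,t_0]$. Define $P_{t,z}$ by
$$(q,r,v)=\begin{cases}(0,\ t,\ 0)&\text{if }e_z=1,\\(\tfrac12,\ -t,\ 4t)&\text{if }e_z=-1,\end{cases}$$
and define $P_{0,z}$ in the same way with $t=0$.

In both cases $r+qv=t$. By (8), the CATE is $f(X)$ under $P_{t,z}$ and $0$ under $P_{0,z}$. The function $W=W_z$ is the same under both, and $\mathbb E[1/W_z\mid X]\ge1/10$. Thus $\mathcal W=\{1/W_z:z\in\{0,1\}^D\}$ satisfies Assumption 3 with $w^*=1/W$.

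Let $\bar P_t$ be the law obtained by replacing $e_z$ with an unobserved independent fair sign. Then
$$dP_{t,z}/d\bar P_t=1+e_z\,\omega,$$
where $\omega$ does not depend on $(U,U_0)$ or $z$. Moreover, $|\omega|\le1$, and $\omega=0$ for uninformative patients. By (6), $n\,\mathbb E_{\bar P_t}\omega^2\le D/16$.

Under $\bar P_t$, the bits are independent of the rest of the observation. The cross terms $z\ne z'$ therefore contribute nothing, and
$$\chi^2\Big(2^{-D}\sum_zP_{t,z}^n\ \Big\|\ \bar P_t^n\Big)=2^{-D}\big\{(1+\mathbb E_{\bar P_t}\omega^2)^n-1\big\}\le2^{-D}(e^{D/16}-1)\le\frac1{16}.$$
So the mixture is within total variation $1/8$ of $\bar P_t^n$. The same holds for $t=0$.

Under $\bar P_t$, the probabilities in (7) average to $3/8$ for every $t$. Hence $\bar P_t$ and $\bar P_0$ differ only in the outcomes of patients who have $B_2=1$ and complete $a$. By (6),
$$n\chi^2(\bar P_t\|\bar P_0)\le\frac{Np}{2\ell}\cdot\frac1{4M}\cdot16t_0^2=\frac{t_0^2D'}{4M}\le\frac1{256}.$$
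Thus $\mathrm{TV}(\bar P_t^n,\bar P_0^n)\le1/16$, and the two mixtures are within $5/16$. Le Cam's method gives $\mathfrak R\gtrsim f(0)^2\gtrsim F_1$. Together with (5), we obtain $\mathfrak R\gtrsim F(N)=h_n^{2\gamma}$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** Let $\mathcal G=\{W\le2/\kappa\}$. Since $W\ge2$, we have $\kappa\le\mathbb E[1/W]\le\mathbb P(\mathcal G)/2+\kappa/2$. So $w^*=\frac\kappa2\mathbb 1_{\mathcal G}$ satisfies $w^*\le1/W$ and $\mathbb Ew^*\ge\kappa^2/2$. Apply Theorem 1 to the $2^D$ indicators of sets of strata, scaled by $\kappa/2$.

**Lower bound.** Here $N=n$ and $J=1$. Take the strata to be equally likely. Bound (5) still holds. Since $\Phi\le1+D$, it suffices when $D<200$, and it also suffices when $\tau=0$. Otherwise, we use the trajectories of Appendix A.3.

*Step 1: Moment matching.* Let $j=\lceil\log(2D)\rceil$ and $q_0=1/(32j^2)$. Chebyshev's extremal inequality states that a polynomial of degree at most $j$, bounded by $1$ on $[-1,1]$, is bounded by $\cosh(j\operatorname{arcosh}|x|)$ at $|x|\ge1$. After an affine change of variable, every polynomial $P$ of degree at most $j$ satisfies
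$$|P(0)|\le\cosh\Big(2j\operatorname{artanh}\frac1{4j}\Big)\sup_{[q_0,1/2]}|P|\le2\sup_{[q_0,1/2]}|P|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta_0$ on $[q_0,\frac12]$ of norm at most $2$ with $\int P\,d\zeta_0=P(0)$ for all such $P$.

Let $\zeta$ be the unit mass at $0$ minus $\zeta_0$. Put $\Pi=|\zeta|/\|\zeta\|$ and $e=d\zeta/d|\zeta|\in\{\pm1\}$. Then
$$\Pi(\{0\})\ge\tfrac13,\qquad e(0)=1,\qquad\int eP\,d\Pi=0\quad\text{whenever }\deg P\le j.\tag{9}$$

*Step 2: Priors.* Under hypothesis $\pm$, draw $q\sim\Pi$ independently in each stratum, and set
$$r=\pm q_0t_0\,e(q),\qquad v=(\pm q_0t_0-r)/q,$$
with $v=0$ if $q=0$. Then $|v|\le2t_0$. By (8), the CATE equals $\pm pq_0t_0$ in every stratum.

*Step 3: Distance between the mixtures.* First replace every $v$ by $0$. For fixed parameters, $n$ times the $\chi^2$ divergence from the modified law is at most
$$\frac{np}{2\ell}\cdot\frac1{2M}\cdot4t_0^2\le\frac1{512}.$$
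So each mixture moves by at most $1/16$ in total variation.

The number of informative patients in a stratum is binomial with mean at most $1/16$, by (6). The probability that some stratum has more than $j$ of them is at most $D\cdot16^{-j-1}\le1/16$.

Condition on the patients' strata and on who is informative. The law of this information is free of the parameters. Suppose that all counts are at most $j$. By (7), the likelihood in a stratum is a parameter-free factor times a product of at most $j$ factors of the form $q$ or $1-q+yr$.

Expand this product in $r$. Terms with even powers of $r$ agree under the two hypotheses. Terms with odd powers equal $\pm e(q)$ times a polynomial in $q$ of degree at most $j$, and integrate to zero by (9). Since the strata are independent under the priors, the conditional mixtures coincide. The original mixtures are therefore within total variation $3/16$.

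*Step 4: Restriction to the model.* Condition each prior on at least $D/4$ strata having $q=0$. This ensures $\mathbb E[1/W]\ge1/20\ge\kappa$. By (9) and Hoeffding's inequality, the excluded event has probability at most $e^{-D/72}\le1/16$. The conditioned mixtures are thus within $5/16$, and Le Cam's method gives
$$\mathfrak R\gtrsim p^2q_0^2t_0^2\gtrsim F_1/\log^4(2D).$$
Combining this with (5) and $F(n)\le F_0+F_1$ completes the proof. ∎
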